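# Optimal soft-mode bounds and a critical dimension for isostatic crystals with Ginibre feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Wishart–Ginibre model, the random non-reciprocal coupling that a network tolerates vanishes as the $3/2$ power of its excess coordination. We determine how far this can be improved when the Wishart operator is replaced by the Hessian of a periodic network of unstressed springs in $D\ge2$ dimensions. At coordination $2D$, stability with probability tending to one at a fixed positive coupling is achievable if and only if $D\ge8$. The obstruction is a bound on soft modes. Suppose that the coordination is $2D$ and the only cell-periodic zero modes are translations. Then Debye's law fails for every $D\ge3$. If $D=4$ or $D$ is not a multiple of four, at least a fraction $c\,\omega^{\lfloor D/2\rfloor+1}$ of the modes lie below a small frequency $\omega$. We construct crystals with exactly this exponent in every dimension. Raising the coordination of a fixed such crystal by $\delta$, with unit springs of bounded length, gives a threshold of order at most $\delta^{1/2}$ for $D=5$ and $[\log(1/\delta)]^{-1/2}$ for $D=6,7$. Both orders are attained.

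## I. Introduction

A network with just enough springs to be rigid has many soft modes, and weak feedback can destabilize them. Hayakawa [1] quantified this for a Wishart Hessian of aspect ratio $q\simeq2D/Z$ perturbed by a real Ginibre matrix, where $Z$ is the mean coordination. Building on results for deformed Ginibre matrices [2,3], he obtained the threshold $\alpha_c=(1-q)^{3/2}$, so that every nonzero coupling destabilizes the isostatic point. He also noted that contact counting does not by itself imply the Wishart spectrum. How much of this fragility is forced by the count $Z=2D$, and how much can be removed by choosing the geometry?

We answer this question for periodic networks. The Wishart spectrum has a fraction of order $\omega$ of its modes below frequency $\omega$, as does the cutting argument for jammed packings [4]. Crystals with $Z=2D$, called Maxwell crystals, can do better, although they always admit uniform deformations of zero energy [5,6]. In two dimensions the twisted kagome lattice has two ordinary sound branches [7]. In three dimensions lines of zero modes are common [8], and Baardink *et al.* [9] numerically found a lattice without them. We know of no previous optimal bound on the number of soft modes for $D\ge3$.

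The table summarizes Theorems 1–3. The second column is the exponent $\beta$ of the soft-mode fraction $\omega^\beta$. For $D\le7$, each crystal entry is the best possible among Maxwell crystals whose only cell-periodic zero modes are translations. In the last column, a fixed crystal is braced with springs of bounded length.

| Passive operator | $\beta$ at $Z=2D$ | Growth rate at $Z=2D$, small coupling $\alpha$ | Threshold at $Z=2D+\delta$ |
|---|---|---|---|
| Wishart | $1$ | $\alpha^{4/3}$ | $\delta^{3/2}$ |
| $D=2,3$ | $2$ | $\alpha^2$ | $0$ |
| $D=4$ | $3$ | $\alpha^4$ | $0$ |
| $D=5$ | $3$ | $\alpha^4$ | $\delta^{1/2}$ |
| $D=6,7$ | $4$ | $e^{-\Theta(\alpha^{-2})}$ | $[\log(1/\delta)]^{-1/2}$ |
| $D\ge8$ | at least $5$ is attained | stable | order one |

The lower bound rests on the fact that the long-wavelength mechanics of such a crystal defines a commutative multiplication on $\mathbb R^D$. Topological arguments of Hopf and Stiefel [10,11] then force directions of zero sound speed. The construction makes these directions as stiff as possible at the next order in the wave vector.

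Section II defines the model. Section III treats soft modes, and Sec. IV derives the stability results. The appendices contain the mechanical construction and the random-matrix estimate.

## II. Periodic networks and random feedback

### A. The passive Hessian

A *crystal* is a network of unstressed springs of positive stiffness, invariant under a lattice $\Gamma\subset\mathbb R^D$, with $\nu$ particles and finitely many springs per cell. Particles occupy distinct points, and springs may cross. A *Maxwell crystal* has $D\nu$ springs per cell.

Consider a spring of stiffness $\kappa$ from particle $i$ to particle $j$, with bond vector $d$ and $n=d/|d|$. For a displacement $a_je^{ik\cdot p_j}$, where $p_j$ is the particle position, its row of the compatibility matrix is

$$
[\mathcal C(k)a]_{ij}=\sqrt\kappa\;n\cdot\bigl(a_je^{ik\cdot d/2}-a_ie^{-ik\cdot d/2}\bigr).\tag{1}
$$

The squared frequencies are the eigenvalues of $\mathcal C(k)^\dagger\mathcal C(k)$. We write $\omega_1(k)$ for the lowest frequency. The *cell is rigid* if $\ker\mathcal C(0)$ consists of the translations.

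Let $\mathcal H_L$ be the Hessian on the torus $\mathbb R^D/L\Gamma$, restricted to the orthogonal complement of the translations, and let $N$ be its size. Let $\mathcal N_L(\omega)$ be the fraction of its eigenvalues in $[0,\omega^2]$, and let $\mathcal N$ be the limiting distribution. Then

$$
\mathcal N(\omega)\asymp\operatorname{vol}\{k:\omega_1(k)\le\omega\},\tag{2}
$$

with $k$ in the Brillouin zone. Here and below, $c$, $C$ and the constants in $\asymp$ are positive and may depend on the crystal.

Inserting a translation in Eq. (1) gives $\omega_1(k)\le C|k|$. Every crystal therefore has at least the Debye count,

$$
\mathcal N(\omega)\ge c\,\omega^D,\qquad 0<\omega\le1.\tag{3}
$$

### B. The stability operator

As in Ref. [1], set

$$
\mathcal M=-\mathcal H_L+\alpha\mathcal A,\qquad J=\frac1N\operatorname{Tr}(\mathcal M\mathcal M^T)^{-1},
$$

where $\mathcal A$ has independent real centered Gaussian entries of variance $1/N$. The network is *stable* if every eigenvalue of $\mathcal M$ has negative real part. In that case $J$ is its mean-square response to isotropic static forces. Define

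$$
K(s)=\int\frac{d\mathcal N(\omega)}{(\omega^2+s)^2}=4\int_0^\infty\frac{\omega\,\mathcal N(\omega)\,d\omega}{(\omega^2+s)^3},\qquad \alpha_c=K(0)^{-1/2},\tag{4}
$$

with $\alpha_c=0$ if $K(0)=\infty$.

**Proposition 1.** *Let $\mathcal H_L$ be positive semidefinite matrices of bounded norm and growing size, with $\mathcal N_L\to\mathcal N$ weakly. Fix $\alpha>0$.*

*(a) If $\alpha>\alpha_c$, the largest real part of an eigenvalue of $\mathcal M$ converges in probability to the unique $s_*>0$ with $\alpha^2K(s_*)=1$.*

*(b) Suppose that $\alpha<\alpha_c$ and that, for some $\eta>0$,*

$$
\mathcal N_L(\omega)\le C\omega^{4+\eta}\quad\text{for all }L\text{ and }\omega>0.\tag{5}
$$

*Then $\mathcal M$ is stable with probability tending to one, and $J\to K(0)/(1-\alpha^2/\alpha_c^2)$ in probability.*

The formulas are those of Refs. [1–3]. Appendix B proves that they also govern finite samples whose passive spectrum, like that of a crystal, reaches down to zero. By Eqs. (3) and (4), every crystal in $D\le4$ has $\alpha_c=0$, whatever its coordination.

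## III. Soft modes of Maxwell crystals

Put $\beta_D=\lfloor D/2\rfloor+1$.

**Theorem 1.** *Let $D\ge2$ and $0<\omega\le1$.*

*(a) If $D=4$ or $D$ is not a multiple of four, every Maxwell crystal with a rigid cell satisfies $\mathcal N(\omega)\ge c\,\omega^{\beta_D}$.*

*(b) For every $D\ge3$, every Maxwell crystal with a rigid cell satisfies $\mathcal N(\omega)\ge c\,\omega^{D-1/2}$. In particular, it violates Debye's law.*

*(c) For every $D\ge2$ there is a Maxwell crystal $\mathcal X_D$ with unit springs and a rigid cell such that $\mathcal N(\omega)\asymp\omega^{\beta_D}$.*

### A. Elastic symmetry and soft directions

We first prove (a) and (b). For $D=2$, part (a) is Eq. (3), so let $D\ge3$.

Expand $\mathcal C(k)=\mathcal C_0+i\mathcal C_1(k)+O(|k|^2)$, where $\mathcal C_0$ and $\mathcal C_1$ are real and $\mathcal C_1$ is linear in $k$. The matrix $\mathcal C_0$ is square and has a $D$-dimensional kernel. Hence its space of self-stresses, $\ker\mathcal C_0^T$, also has dimension $D$, and we identify it with $\mathbb R^D$. Let $P$ be the orthogonal projection onto it.

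For the translation $t_v$ by a vector $v$, Eq. (1) gives

$$
[\mathcal C_1(k)t_v]_{ij}=\sqrt\kappa\,|d|\,(n\cdot k)(n\cdot v).
$$

Thus $B(k,v)=P\,\mathcal C_1(k)t_v$ is a *symmetric* bilinear map $\mathbb R^D\times\mathbb R^D\to\mathbb R^D$.

For a unit vector $v$, relax the translation inside the cell by setting

$$
w=t_v-i\,\mathcal C_0^{+}\mathcal C_1(k)t_v,\tag{6}
$$

where $\mathcal C_0^+$ is the pseudoinverse. Then $|w|\ge1$ and $\mathcal C(k)w=iB(k,v)+O(|k|^2)$. Let $b(\theta)$ be the smallest singular value of $B(\theta,\cdot)$. Choosing the best $v$ gives

$$
\omega_1(k)\le C\bigl(|k|\,b(k/|k|)+|k|^2\bigr).\tag{7}
$$

**Lemma 1.** *Let $D\ge3$. Every subspace $V\subset\mathbb R^D$ of dimension $r+1$ contains a unit vector $\theta$ with $b(\theta)=0$ in each of the following cases:*

1. *$D$ is odd and $r=1$;*
2. *$D\equiv2\pmod4$ and $r=2$;*
3. *$D=4$ and $r=2$;*
4. *$r=D-1$.*

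*Proof.* Suppose that $B(\theta,\cdot)$ is invertible for every nonzero $\theta\in V$.

In case 1, $\det B(\theta,\cdot)$ is a continuous odd function on a circle, so it has a zero. For $D=3$ this determinant is, up to a constant, the cubic form in the long-wavelength expansion of Ref. [9].

In case 2 we use Stiefel's argument [11]. The map $\theta\otimes v\mapsto B(\theta,v)$ trivializes the sum of $D$ copies of the tautological line bundle over $\mathbb P(V)=\mathbb{RP}^2$. The second Stiefel–Whitney class of that sum is $\binom D2$ times the generator of $H^2(\mathbb{RP}^2;\mathbb Z_2)$. It is nonzero because $\binom D2$ is odd, a contradiction.

In cases 3 and 4 we use Hopf's argument [10]. The map $[\theta]\mapsto B(\theta,\theta)/|B(\theta,\theta)|$ from $\mathbb P(V)$ to $S^{D-1}$ is continuous. It is also injective. Indeed, by symmetry, $B(\theta,\theta)=t^2B(\theta',\theta')$ implies $B(\theta-t\theta',\theta+t\theta')=0$, and hence $\theta=\pm t\theta'$.

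In case 3 this embeds $\mathbb{RP}^2$ in $S^3$, which Alexander duality forbids. In case 4, invariance of domain makes the map a homeomorphism $\mathbb{RP}^{D-1}\to S^{D-1}$. These spaces have different fundamental groups. ∎

The function $b$ is Lipschitz. For $t\le1$, the set $\{b\le t\}$ therefore occupies a fraction at least $ct^r$ of the unit sphere of each such $V$. Averaging over a uniformly random $V$ gives the same bound on $S^{D-1}$.

By Eq. (7), $\omega_1(k)\le\omega$ whenever $|k|\le c\sqrt\omega$ and $b(k/|k|)\le\sqrt\omega$. These wave vectors fill a volume at least $c\,\omega^{(D+r)/2}$. In cases 1–3 the exponent $(D+r)/2$ equals $\beta_D$, and in case 4 it equals $D-1/2$. This proves (a) and (b).

### B. A crystal that attains the bound

We first design a linear operator on $\mathbb Z^D$ and then build it from springs.

Choose an orthonormal basis $f_1,\dots,f_D$ such that

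$$
|f_j\cdot m|\ge c|m|^{-D}\qquad\text{for all }j\text{ and all }m\in\mathbb Z^D\setminus\{0\}.\tag{8}
$$

Almost every basis qualifies, by the Borel–Cantelli lemma, since $\sum_{m\ne0}|m|^{-D-1}<\infty$. Condition (8) is needed only for the finite-size statement in Theorem 2.

With $x_j=f_j\cdot k$, define

$$
\Phi(k)=\sum_{j\le D/2}\operatorname{Re}(x_{2j-1}+ix_{2j})^3+\mathbf 1_{\{D\text{ odd}\}}\,x_D^3,\qquad \mathcal L(k)=\tfrac16\nabla^2\Phi(k).
$$

The symmetric matrix $\mathcal L(k)$ is linear in $k$. In the basis $f_j$ it is block diagonal, with blocks

$$
\begin{pmatrix}x_{2j-1}&-x_{2j}\\-x_{2j}&-x_{2j-1}\end{pmatrix}
$$

and one further block $(x_D)$ when $D$ is odd. If $P_j$ is the orthogonal projection onto block $j$, the eigenvalues of that block have modulus $|P_jk|$.

Let $e_1,\dots,e_D$ be the standard basis. For $u:\mathbb Z^D\to\mathbb R^D$, put

$$
(Su)(x)=\sum_{a=1}^D\Bigl\{2u(x)-u(x+e_a)-u(x-e_a)+\tfrac12\mathcal L(e_a)\bigl[u(x+e_a)-u(x-e_a)\bigr]\Bigr\}.\tag{9}
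$$

The Laplacian term plays the role of Wilson's term for lattice fermions [12]. The operator $S$ annihilates every infinitesimal rigid motion $u(x)=v+\Omega x$ with $\Omega^T=-\Omega$. Indeed, $\sum_a\mathcal L(e_a)\Omega e_a$ contracts the fully symmetric tensor $\nabla^3\Phi$ with $\Omega$.

The symbol of $S$ is

$$
S(k)=\Delta(k)I+i\mathcal L(\sin k),\qquad \Delta(k)=2\sum_a(1-\cos k_a),
$$

where the sine acts componentwise. Its singular values are $[\Delta(k)^2+|P_j\sin k|^2]^{1/2}$. On $[-\pi,\pi]^D$ we have $\Delta(k)\asymp|k|^2$ and $|\sin k-k|\le C|k|^2$. The smallest singular value is therefore comparable to

$$
\sigma(k)=|k|^2+\min_j|P_jk|.\tag{10}
$$

The following lemma is proved in Appendix A. Related realization theorems for spring networks appear in Refs. [13,14]. Here we also need an exact count of the springs.

**Lemma 2.** *Let $\mathcal T\subset\mathbb R^D$ be a finite, affinely spanning set of terminal particles. Let $\Lambda\ne0$ be a linear functional of their displacements that vanishes on rigid motions. For some $h$, one can add $h$ particles, $Dh$ holding springs and one measuring spring with these properties:*

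1. *With the terminals fixed, the $Dh\times Dh$ compatibility matrix of the holding springs is invertible.*
2. *If the terminals are displaced by $u$ and no holding spring is extended, the measuring spring has extension $\pm\Lambda(u)$.*

*The new particles can be chosen distinct modulo $\mathbb Z^D$ and outside any prescribed countable set.*

Apply the lemma to each of the $D$ components of $(Su)(0)$, with $\mathcal T=\{0,\pm e_1,\dots,\pm e_D\}$, and repeat the result in every cell. This is $\mathcal X_D$.

Each cell has one terminal and $D$ measuring springs, and every other particle accounts for $D$ holding springs. So $\mathcal X_D$ is a Maxwell crystal. A cell-periodic zero mode is constant on the terminals and is determined by its values there. So the cell is rigid.

Let $u$ and $u'$ be the displacements of the terminals and of the other particles, and let $E$ be the sum of squared extensions. Properties 1 and 2 give

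$$
\|Su\|\le C\sqrt E,\qquad \|u'\|\le C\bigl(\|u\|+\sqrt E\bigr),\tag{11}
$$

both on a torus and for each Bloch wave. Since $\sigma$ is bounded, these inequalities imply $\omega_1(k)\ge c\,\sigma(k)$. Conversely, for any $u$ we can leave the holding springs unextended, and then $E=\|Su\|^2$. Hence

$$
\omega_1(k)\asymp\sigma(k).\tag{12}
$$

The set $\{|k|\le\sqrt\omega,\ |P_jk|\le\omega\}$ has volume of order $\omega^{(D+r_j)/2}$, where $r_j$ is the rank of $P_j$. The smallest rank is $1$ for odd $D$ and $2$ for even $D$. Equation (2) now proves (c). ∎

## IV. Stability and static response

### A. The isostatic point

**Theorem 2.** *Let $D\ge2$. A Maxwell crystal that is stable with probability tending to one, at some fixed $\alpha>0$, exists if and only if $D\ge8$. More precisely:*

*(a) If $D\le7$, every Maxwell crystal with a rigid cell has $\alpha_c=0$. For small $\alpha$, its limiting growth rate satisfies*

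$$
s_*\ge\begin{cases}c\,\alpha^2,&D=2,3,\\ c\,\alpha^4,&D=4,5,\\ \exp(-C/\alpha^2),&D=6,7.\end{cases}
$$

*The crystal $\mathcal X_D$ satisfies the reverse inequalities, with other constants.*

*(b) If $D\ge8$, then $\mathcal X_D$ has $\alpha_c>0$. For $\alpha<\alpha_c$ it is stable with probability tending to one, and $J\to1/(\alpha_c^2-\alpha^2)$ in probability.*

*(c) A crystal whose cell is not rigid is stable with probability at most $1/2$, for every $L$ and $\alpha$.*

*Proof.* (a) Theorem 1(a) covers every $D\le7$. For small $s$, Eq. (4) then gives

$$
K(s)\ge\begin{cases}c\,s^{\beta_D/2-2},&\beta_D=2,3,\\ c\log(1/s),&\beta_D=4.\end{cases}
$$

For $\mathcal X_D$ the reverse bounds hold as well. Now apply Proposition 1(a).

(b) It suffices to verify condition (5). The nonzero frequencies at $k=0$ are bounded below. For $k=2\pi m/L\ne0$, Eqs. (8), (10) and (12) give

$$
\omega_1(k)\ge c\left(\frac{|m|^2}{L^2}+\frac{|m|^{-D}}{L}\right)\ge c\,L^{-(2D+2)/(D+2)}.
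$$

The last step follows by comparing $|m|$ with $L^{1/(D+2)}$. Thus $\mathcal N_L(\omega)$ vanishes unless

$$
L^{-1}\le C\omega^{1/2+\eta},\qquad \eta=\frac1{2D+2}.\tag{13}
$$

If $\omega_1(k)\le\omega\le1$, then $|m|\le CL\sqrt\omega$, and $|f_j\cdot m|\le CL\omega$ for some $j$. There are at most $C(L\sqrt\omega)^{D-1}(1+L\omega)$ such nonzero integer vectors. Dividing by $L^D$ and using Eq. (13) and $D\ge8$, we find

$$
\mathcal N_L(\omega)\le C\bigl(\omega^{9/2}+L^{-1}\omega^{7/2}\bigr)\le C\omega^{4+\eta}.
$$

(c) There is a real unit vector $v$ with $\mathcal H_Lv=0$. Replacing $\mathcal A$ by $(I-2vv^T)\mathcal A$ preserves its law and multiplies $\mathcal M$ on the left by a reflection. The distribution of $\det(-\mathcal M)$ is therefore symmetric about zero, whereas stability requires $\det(-\mathcal M)>0$. ∎

### B. Excess coordination

A *bracing* of a crystal is a set of additional unit springs between its particles, periodic under some sublattice of finite index. The supercell may be arbitrarily large, and the springs may be placed irregularly within it. Define

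$$
\phi_5(\delta)=\delta^{1/2},\qquad \phi_6(\delta)=\phi_7(\delta)=[\log(1/\delta)]^{-1/2}.
$$

**Theorem 3.** *Let $D\in\{5,6,7\}$.*

*(a) Fix a Maxwell crystal with a rigid cell, and a length $R$. Every bracing by springs of length at most $R$ that raises the coordination to $2D+\delta$, with $0<\delta\le1/2$, satisfies*

$$
\alpha_c\le C\phi_D(\delta).
$$

*The constant depends only on the unbraced crystal and on $R$.*

*(b) The crystal $\mathcal X_D$ has bracings by springs of length at most $\sqrt2$, with $\delta\to0$, for which $\alpha_c\ge c\,\phi_D(\delta)$. Each of them satisfies condition (5), so it is stable with probability tending to one for $\alpha<\alpha_c$.*

For $D\ge8$, added springs can only raise the eigenvalues of the Hessian. The threshold of a braced $\mathcal X_D$ therefore stays bounded away from zero.

*Proof of (a).* Work on a torus compatible with the supercell. For $s>0$, the function $H\mapsto\operatorname{Tr}(H+s)^{-2}$ is convex on positive semidefinite matrices. Averaging the braced Hessian over all translations in $\Gamma$ can therefore only decrease this trace. Letting $L\to\infty$ and then $s\downarrow0$, we see that it suffices to bound $K(0)$ from below for the averaged crystal.

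The averaged crystal has the original cell, together with extra springs of total stiffness $\nu\delta/2$ per cell. The trial vector (6) differs from a translation by $O(|k|)$, so it extends each extra spring by $O(|k|)$. Equation (7) becomes

$$
\omega_1(k)\le C\bigl(|k|\,b(k/|k|)+|k|^2+\sqrt\delta\,|k|\bigr).
$$

For $\delta\le\omega\le1$, the wave vectors used in Sec. III A still satisfy $\omega_1(k)\le\omega$. Hence

$$
K(0)\ge c\int_\delta^1\omega^{\beta_D-5}\,d\omega\ge c\,\phi_D(\delta)^{-2}.
$$

*Proof of (b).* For each $x\in\ell\mathbb Z^D$, with $\ell$ a large integer, add the edges of the simplex $\{x,x+e_1,\dots,x+e_D\}$. Then $\delta\asymp\ell^{-D}$.

For any $x\in\mathbb Z^D$, let $\varepsilon(x)$ be the vector of edge extensions of the corresponding simplex, whether or not it carries springs. In Fourier variables,

$$
|\hat\varepsilon(k)|\le C|k|\,|\hat u(k)|,\qquad |\hat\varepsilon(k)|\ge c|k|\,|\hat u(k)|\quad\text{for small }k.\tag{14}
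$$

To obtain the lower bound, note that a symmetric form that vanishes on every edge vector of a simplex is zero. Moreover, $kv^T+vk^T\ne0$ when $k$ and $v$ are nonzero. Compactness then gives the bound.

Let $\nabla$ denote the lattice gradient. The upper bound in Eq. (14), together with Eqs. (10) and (11), gives $\|\nabla\varepsilon\|^2\le C\|Su\|^2\le CE$, where $E$ is the unbraced energy.

On a lattice cube $Q$ of side $\ell$, expand a function $g$ in Neumann cosines. If $\bar g$ is its mean, the Cauchy–Schwarz inequality gives

$$
|g(x)-\bar g|^2\le C\ell^{-D}\sum_{0<|m|\le\sqrt D\ell}\frac{\ell^2}{|m|^2}\;\sum_Q|\nabla g|^2\le C\sum_Q|\nabla g|^2,
$$

since $D\ge3$. Apply this to $\varepsilon$ and sum over cubes to obtain

$$
\delta\sum_{x}|\varepsilon(x)|^2\le C\Bigl(E+\sum_{x\in\ell\mathbb Z^D}|\varepsilon(x)|^2\Bigr).
$$

Up to a constant, the braced Hessian therefore dominates that of $\mathcal X_D$ with springs of stiffness $\delta$ on *every* simplex. By the min–max principle, it suffices to count the modes of this comparison crystal. Equations (11) and (14) show that its lowest frequency is at least $c\,[\sigma(k)+\sqrt\delta\,|k|]$.

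Its mode count is at most $C\omega^{\beta_D}$ for all $\omega\le1$. For $\omega\le\delta$, a contributing wave vector satisfies $|k|\le C\omega/\sqrt\delta$ and $|P_jk|\le C\omega$ for some $j$. In that range the count is at most $C\delta^{\beta_D-D}\omega^D$. Thus

$$
K(0)\le C\left(\delta^{\beta_D-D}\int_0^\delta\omega^{D-5}\,d\omega+\int_\delta^1\omega^{\beta_D-5}\,d\omega+1\right)\le C\phi_D(\delta)^{-2}.
$$

Finally, the frequency bound $c\sqrt\delta\,|k|$ gives $\mathcal N_L(\omega)\le C_\delta\,\omega^D$. This is condition (5), because $D\ge5$. ∎

## V. Discussion

### A. Origin and scope of the bounds

The Ginibre threshold is governed by $\int\omega^{-4}\,d\mathcal N$. For an ordinary crystal, this integral converges above four dimensions. In a Maxwell crystal with a rigid cell and $D\ge3$, the unavoidable soft directions have frequency at most of order $|k|^2$. They move the first admissible dimension from five to eight.

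Rotational invariance matters in the exponent. A general square first-order system in four dimensions can be invertible in every direction, as quaternion multiplication shows. Springs cannot produce that system, because $B$ is symmetric.

The exponent in Theorem 1 is optimal in every dimension except possibly $D=8,12,16,\dots$. There we have shown only that the best exponent lies between $D/2+1$ and $D-1/2$. This gap does not affect Theorems 2 and 3.

### B. Relation to mechanical materials

Two consequences concern three dimensions directly. First, the growth rate of a Maxwell crystal with a rigid cell can be reduced from the Wishart order $\alpha^{4/3}$ to $\alpha^2$, and no further. A crystal obeying Debye's law has the smaller order $\alpha^4$.

Second, Theorem 1 gives $\int\omega^{-2}\,d\mathcal N=\infty$ for every three-dimensional Maxwell crystal with a rigid cell. Its harmonic thermal mean-square displacement therefore diverges, as it does in a smectic. This includes rigid-cell lattices designed to have no zero modes away from $k=0$, such as those sought in Ref. [9]. The same integral is finite for $\mathcal X_D$ when $D\ge4$.

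Our examples are bilateral spring networks, and we do not claim that they are contact networks of sphere packings. The constants depend on the unit cell, so the bounds make no uniform statement about a sequence of growing disordered cells. Prestress and contact changes are outside the model.

## VI. Conclusion

For periodic spring networks, contact counting forces an instability under arbitrarily weak Ginibre feedback exactly in dimensions $D\le7$. From $D=8$ onward, an isostatic crystal can be stable and have a finite static response. For bounded-range bracings of a fixed Maxwell crystal with a rigid cell, the $3/2$ law can be improved to a square root in five dimensions and to an inverse square root of a logarithm in six and seven. Neither order can be improved further.

## Appendix A: Realizing a constraint with springs

We prove Lemma 2. Let $\mathcal E$ be the space of infinitesimal rigid motions, of dimension $m=D(D+1)/2$. For a point $p$ and a vector $n\ne0$, the *line force* $w_{p,n}\in\mathcal E^*$ is the functional $\xi\mapsto n\cdot\xi(p)$. It determines, and is determined by, $n$ and the line $p+\mathbb Rn$. Line forces at the terminals span $\mathcal E^*$, because $\mathcal T$ is affinely spanning.

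We enlarge the network in steps, always preserving property 1. Call a functional $g$ of the terminal displacements *readable* if, for some particle $p$ and some $n\ne0$, we have $g(u)=n\cdot u_p$ whenever no holding spring is extended. By property 1, a rigid motion of the terminals moves every particle rigidly. The restriction $[g]$ of $g$ to $\mathcal E$ is therefore $w_{p,n}$. Every nonzero functional $n\cdot u(y)$ with $y\in\mathcal T$ is readable from the start.

### 1. Linear combinations

Suppose that $g_1,\dots,g_m$ are readable, that the $[g_j]$ form a basis of $\mathcal E^*$, and that $w=\sum_jc_j[g_j]$ is a line force. We show that $\sum_jc_jg_j$ can be made readable.

Place a new particle $q_j$ on the line of each $[g_j]$, and a new particle $q$ on the line of $w$. Add a generic simplex of $D+1$ new particles with all its edges. Join each of $q,q_1,\dots,q_m$ to $D$ vertices of this simplex. The result is an infinitesimally rigid body with $h'=D+m+2$ particles and $Dh'-m$ springs.

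Now join each $q_j$ to the particle that reads $g_j$. This brings the number of new springs to $Dh'$. If none is extended, the body moves by the unique $\xi\in\mathcal E$ with $[g_j](\xi)=g_j(u)$ for all $j$. Property 1 is thus preserved, and $q$ reads $w(\xi)=\sum_jc_jg_j(u)$.

Each new position is chosen from a line or an open set, so countably many points can be avoided.

### 2. Adding one term

The complete graph on $\mathcal T$ is infinitesimally rigid. Hence $\Lambda$ is a finite sum of terms $\gamma(g'-g'')$, where $\gamma\in\mathbb R$ and

$$
g'(u)=(y-y')\cdot u(y),\qquad g''(u)=(y-y')\cdot u(y'),\qquad y\ne y'\in\mathcal T.
$$

Note that $[g']=[g'']$.

Fix a terminal $y_0$ and a unit vector $n$ parallel to no difference of terminals, and set $g_0=n\cdot u(y_0)$. We claim that if $g$ is readable and $[g]=[g_0]$, then $g+\gamma(g'-g'')$ can be made readable.

The forces $[g]$ and $[g']$ are independent. Complete them to a basis using terminal functionals $g_3,\dots,g_m$, and let $\xi_1,\xi_2\in\mathcal E$ be the first two elements of the dual basis.

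There is a point $p$ at which $\xi_1(p)$ and $\xi_2(p)$ are independent. Otherwise $\xi_2=\psi\,\xi_1$ on a ball where $\xi_1\ne0$, for a smooth scalar $\psi$. Both fields have zero strain, so $\nabla\psi\,\xi_1^T+\xi_1\nabla\psi^T=0$. This makes $\psi$ constant, contradicting the independence of $\xi_1$ and $\xi_2$.

Choose $n'$ with $n'\cdot\xi_1(p)=1$ and $n'\cdot\xi_2(p)=\gamma$. Then

$$
w_{p,n'}=[g]+\gamma[g']+[g_*]
$$

for some $g_*$ in the span of $g_3,\dots,g_m$. By Step 1, $\tilde g=g+\gamma g'+g_*$ can be made readable.

The forces $[\tilde g],[g''],[g_3],\dots,[g_m]$ again form a basis. The combination

$$
\tilde g-\gamma g''-g_*=g+\gamma(g'-g'')
$$

restricts to the line force $[g_0]$. A second application of Step 1 proves the claim.

### 3. The measuring spring

After all terms have been added, a new particle $q$ on the line $y_0+\mathbb Rn$ reads $g_0+\Lambda$. A spring from $y_0$ to $q$ has extension $\pm n\cdot[u_q-u(y_0)]=\pm\Lambda(u)$. ∎

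## Appendix B: Stability without a passive gap

We prove Proposition 1, beginning with (b). Write $H=\mathcal H_L$ and $I_0=K(0)$. Condition (5) gives uniform integrability of the inverse-square moment. Evaluated at the lowest eigenvalue, it also bounds the inverse:

$$
\frac1N\operatorname{Tr}H^{-2}\to I_0<\infty,\qquad \|H^{-1}\|\le CN^{2/(4+\eta)}=o\bigl(\sqrt{N/\log N}\bigr).\tag{B1}
$$

Fix $\vartheta$ with $\alpha\sqrt{I_0}<\vartheta<1$. Let $T$ be the least integer with $\vartheta^T\le N^{-2}$.

### 1. Excluding unstable eigenvalues

Fix $z$ with $\operatorname{Re}z\ge0$, and put $X=\alpha(z+H)^{-1}\mathcal A$. For a fixed real unit vector $x_0$, let $x_t=X^tx_0$. We reveal $\mathcal A$ along this sequence, following the standard Gaussian conditioning method [15].

Choose real orthonormal vectors $b_1,\dots,b_{2T}$ successively, so that the first $2t+2$ of them span a space containing $\operatorname{Re}x_t$ and $\operatorname{Im}x_t$. Since $x_t$ is determined by $\mathcal Ab_1,\dots,\mathcal Ab_{2t}$, each $b_j$ can be chosen as a function of the previously revealed images. Consequently, $G=(\mathcal Ab_1,\dots,\mathcal Ab_{2T})$ has independent Gaussian entries of variance $1/N$.

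For every complex vector $v$ we have $|(z+H)^{-1}v|\le|H^{-1}v|$. Hence

$$
|x_{t+1}|\le\alpha\|H^{-1}G\|\,|x_t|\qquad\text{for }t<T.
$$

The Chevet–Gordon inequality [16] states that

$$
\mathbb E\|H^{-1}G\|\le N^{-1/2}\bigl(\|H^{-1}\|_{\rm F}+\sqrt{2T}\,\|H^{-1}\|\bigr).
$$

By Gaussian concentration, the norm exceeds this bound by $\|H^{-1}\|\sqrt{20\log N/N}$ with probability at most $N^{-10}$. By Eq. (B1), for large $N$ and outside that event,

$$
|x_t|\le\vartheta^t|x_0|\qquad\text{for }t\le T.\tag{B2}
$$

Let $x_0$ range over the coordinate vectors. With probability at least $1-N^{-9}$, we obtain $\|X^t\|\le\sqrt N\vartheta^t$ for all $t\le T$. The identity $(I-X)^{-1}=(I-X^T)^{-1}\sum_{t<T}X^t$, in which $X^T$ denotes the $T$th power, then gives

$$
\|(I-X)^{-1}\|\le\frac{2\sqrt N}{1-\vartheta},\qquad \|(z-\mathcal M)^{-1}\|\le N.\tag{B3}
$$

The second bound uses $z-\mathcal M=(z+H)(I-X)$ and Eq. (B1).

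With probability tending to one, $\|\mathcal M\|\le\|H\|+3\alpha$. The closed right half of the disk of this radius has a $1/(2N)$-net with $O(N^2)$ points. A union bound gives Eq. (B3) at all of them. No eigenvalue then lies within distance $1/(2N)$ of a net point, so $\mathcal M$ is stable.

### 2. The static response

Take $z=0$ and an independent Gaussian force $f$ with covariance $I/N$, and start from $x_0=H^{-1}f$. Equation (B2) applies to this starting vector too.

Let $b_0,b_1,\dots$ now be the Gram–Schmidt vectors of $x_0,x_1,\dots$. Given $f$ and $\mathcal Ab_0,\dots,\mathcal Ab_{t-1}$, the vector $H^{-1}\mathcal Ab_t$ is centered Gaussian with covariance $H^{-2}/N$. This covariance has trace tending to $I_0$ and norm tending to zero. For fixed $t$, the vector therefore has squared length $I_0+o(1)$ and projection $o(1)$ on $b_0,\dots,b_t$, in probability. The same length estimate holds for $x_0$. By induction,

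$$
x_t=\sqrt{I_0}\,\bigl(\alpha\sqrt{I_0}\bigr)^tb_t+o(1).
$$

We have $-\mathcal M^{-1}f=\sum_{t<T}x_t+(I-X)^{-1}x_T$. Equations (B2) and (B3) control the tail, so

$$
Y:=|\mathcal M^{-1}f|^2\to a:=\frac{I_0}{1-\alpha^2I_0}\quad\text{in probability.}
$$

Given $\mathcal A$, the Gaussian quadratic form $Y$ has mean $J$ and second moment at most $3J^2$. Fix a small $\epsilon>0$. With probability tending to one, $\mathcal A$ satisfies $\mathbb P_f(|Y-a|>\epsilon)\le\epsilon$. For such $\mathcal A$,

$$
(1-\epsilon)(a-\epsilon)\le J\le a+\epsilon+\sqrt{3\epsilon}\,J.
$$

Letting $\epsilon\downarrow0$ proves (b).

### 3. The growth rate

For $s>s_*$, apply (b) to $H+sI$. With probability tending to one, all eigenvalues of $\mathcal M$ have real part below $s$.

For the lower bound we use the following published result. For bounded real symmetric matrices with a limiting spectral law, the eigenvalue distribution of $-H+\alpha\mathcal A$ converges in probability to the Brown measure of the corresponding free sum. This is due to Śniady [17] for complex Gaussian entries and extends to real entries by Tao and Vu [18]. By Ho and Zhong [3], that measure has positive density on the open set

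$$
\Bigl\{z:\ \alpha^2\int|z+\omega^2|^{-2}\,d\mathcal N(\omega)>1\Bigr\}.
$$

This set contains every $s\in(0,s_*)$. Every neighborhood of such an $s$ therefore contains eigenvalues with probability tending to one, which proves (a). ∎
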